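# Change-point Inference for High-dimensional Data with Volatility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild bootstrap test of Wu, Volgushev and Shao (2023) detects a dense mean shift in $p$-dimensional data whose volatility follows an unknown deterministic path. We ask how much the volatility may learn from past shocks before the test breaks down. If all coordinates react to the same $o(p)$ bits per period, in any manner and with unlimited memory, the test keeps its level. If each coordinate reacts only to its own past, a nominal 5% test can reject a true null hypothesis 53% of the time. We give a tuning-free jackknife calibration of the same statistic that has asymptotically exact size in both situations and loses no local power. Two natural extensions are impossible. With $\delta p$ shared bits, or with own-past feedback plus a single cross-sectional average, every critical value that is consistent in the simpler models can have size arbitrarily close to one.

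## 1. Introduction

Tests for a mean shift in a long sequence of high-dimensional vectors are needed in finance, macroeconomics and genomics. When the shift is spread over many coordinates, quadratic statistics are the usual choice. Horváth and Hušková (2012) sum squared CUSUM processes, and Wang, Zhu, Volgushev and Shao (2022) adapt the U-statistic of Chen and Qin (2010). Recently Wang, Zhou, Liu and Feng (2026) have treated strictly stationary errors under mixing or physical dependence conditions.

Stationarity of the volatility is often implausible. For low-dimensional series it has been relaxed by Zhou (2013), Górecki, Horváth and Kokoszka (2018), Pešta and Wendler (2020) and Heinrichs and Mies (2026). In high dimension, Wu, Volgushev and Shao (2023), henceforth WVS, prove that a wild bootstrap calibrates the U-statistic under an unknown deterministic volatility path. Volatility, however, often responds to the shocks themselves, and the response can last for a large part of the sample. In fixed dimension, Boswijk, Cavaliere, Georgiev and Rahbek (2021) justify the wild bootstrap for persistent random volatility under conditions that exclude such leverage effects. We know of no high-dimensional change-point theory that permits persistent feedback.

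We therefore study the model of WVS with a predictable volatility matrix:
$$
X_i=\mu_i+\varepsilon_i,\qquad \varepsilon_i=H_iZ_i,\qquad i=1,\dots,n. \tag{1}
$$
The $Z_i\in\mathbb R^p$ are i.i.d. with mean zero and covariance $\Sigma=(\sigma_{kl})$. The matrix $H_i=\operatorname{diag}(H_{i1},\dots,H_{ip})$ is measurable with respect to $\mathcal F_{i-1}=\sigma(\xi,Z_1,\dots,Z_{i-1})$, where $\xi$ collects any randomness independent of the shocks. We test
$$
\mathcal H_0:\ \mu_1=\dots=\mu_n\qquad\text{against}\qquad \mathcal H_1:\ \mu_i=\mu+\Delta\,\mathbf 1\{i>\lfloor nr_0\rfloor\},
$$
with $r_0\in(0,1)$ and $\Delta\ne0$ unknown. The answer depends on which shocks each volatility can see.

1. *Shared feedback.* All volatilities see the same $o(p)$ bits or linear combinations of each past shock, for example a market index. The WVS test remains valid, with no restriction on leverage or memory.
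2. *Individual feedback.* Each volatility sees the past of its own set of $o(p)$ coordinates. The WVS test can fail badly, even for independent Gaussian series. A jackknife calibration is valid here and under shared feedback.
3. *Beyond these.* If $o(p)$ is replaced by $\delta p$, or if the two kinds of feedback are combined, no consistent calibration of the statistic controls the size.

Several ingredients have precedents. Mixed normal limits under common shocks appear in Andrews (2005) and Kuersteiner and Prucha (2013). Antoch et al. (2019) use a large cross-section to bootstrap break tests in short panels. The jackknife is known to overestimate the degenerate part of a variance (Efron and Stein, 1981), and our correction has the algebraic form of those in Cattaneo, Crump and Jansson (2014) and Aronow, Samii and Assenova (2015). What is new about it here is that it recovers the quadratic variation of an unobservable martingale. Our treatment of shared feedback borrows the rectangle property of communication protocols (Kushilevitz and Nisan, 1997) and a quantization bound of the kind used by Barnes, Han and Özgür (2020).

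Section 2 defines the statistic and its two calibrations. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2. Test statistic and calibration

### 2.1. The statistic and the wild bootstrap

For $r\in[0,1]$, $m=\lfloor nr\rfloor$ and $i\ne j$, let
$$
w_{ij}(r)=\frac2{n^3}\times\begin{cases}(n-m)(n-m-1),& i,j\le m,\\ m(m-1),& i,j>m,\\ -(m-1)(n-m-1),&\text{otherwise.}\end{cases}
$$
These weights satisfy $|w_{ij}|\le 2/n$ and $\sum_{j\ne i}w_{ij}=0$. Put
$$
G_n(r)=\frac1{\sqrt p}\sum_{j<i}w_{ij}(r)X_i^TX_j,\qquad T_n=\sup_{0\le r\le1}G_n(r).
$$
With independent standard normal multipliers $e_i$, the wild bootstrap process is
$$
G_n^*(r)=\frac1{\sqrt p}\sum_{j<i}w_{ij}(r)(X_i-\bar X)^T(X_j-\bar X)e_ie_j .
$$
Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $\sup_rG_n^*(r)$, where $\alpha\in(0,1/2)$ is fixed. The statistic $T_n$ is the positive part of the WVS statistic divided by $\sqrt p$. Hence rejecting when $T_n>c_n^*$ is the WVS test whenever $c_n^*>0$.

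To see what feedback changes, write $\Sigma_i=H_i\Sigma H_i$ and $S_i(r)=\sum_{j<i}w_{ij}(r)\varepsilon_j$. Under $\mathcal H_0$, the process $G_n$ equals the sum of martingale differences
$$
G_n^\circ(r)=\sum_i\zeta_i(r),\qquad \zeta_i(r)=p^{-1/2}\varepsilon_i^TS_i(r).
$$
Its predictable covariation is
$$
C_n(r,s)=\frac1p\sum_iS_i(r)^T\Sigma_iS_i(s).
$$
The wild bootstrap reproduces only the diagonal part of this expression,
$$
W_n(r,s)=\frac1p\sum_{j<i}w_{ij}(r)w_{ij}(s)\,\varepsilon_j^T\Sigma_i\varepsilon_j .
$$
The omitted terms $\varepsilon_j^T\Sigma_i\varepsilon_k$, $j\neq k$, have mean zero if $\Sigma_i$ is deterministic. Under feedback they can accumulate.

### 2.2. A jackknife calibration

The vectors $S_i(r)$ are unobservable. Substituting $X_j-\bar X$ for $\varepsilon_j$ changes them at first order, because the weights over $j<i$ do not sum to zero. We use full row sums instead, and then remove what has been counted twice.

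Let $\tilde A$ be the U-centred Gram matrix (Székely and Rizzo, 2014): for $i\ne j$,
$$
\tilde A_{ij}=X_i^TX_j-\tilde a_i-\tilde a_j,\qquad
\tilde a_i=\frac{\sum_{k\ne i}X_i^TX_k}{n-2}-\frac{\sum_{l<k}X_k^TX_l}{(n-1)(n-2)} .
$$
It is unchanged when a common vector is added to all observations. With $R_i(r)=\sum_{j\ne i}w_{ij}(r)\tilde A_{ij}$, define
$$
\hat C_n(r,s)=\frac1p\sum_iR_i(r)R_i(s)-\frac1p\sum_{j<i}w_{ij}(r)w_{ij}(s)\tilde A_{ij}^2 . \tag{2}
$$
This is a jackknife covariance minus a wild bootstrap covariance.

Write $\mathcal R_J=\{0,1/J,\dots,1\}$ and $K=\min(n,p)$. Let $\tilde C_n$ be a positive semidefinite matrix nearest to $(\hat C_n(r,s))_{r,s\in\mathcal R_K}$ in the entrywise maximum norm, with ties broken by least Frobenius norm. This projection is a convex program, used for another purpose by Datta and Zou (2017). Let $\hat c_n$ be the $(1-\alpha)$-quantile of the largest coordinate of a $N(0,\tilde C_n)$ vector. The new test rejects when $T_n>\hat c_n$.

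## 3. Theoretical results

We work with triangular arrays in which $n\to\infty$ and $p=p_n\to\infty$. Constants do not depend on $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$.

**Assumption 3.1.** $\|v^TZ_1\|_{12}\le\kappa|v|$ for all $v\in\mathbb R^p$, and $|H_{il}|\le B$ for all $i,l$.

**Assumption 3.2.** $1/C_n(\tfrac12,\tfrac12)=O_P(1)$.

Assumption 3.1 implies $\|\Sigma\|_{\rm op}\le\kappa^2$. WVS need fewer moments and allow a slowly growing spectrum, but they impose cumulant conditions that we do not use. Assumption 3.2 excludes a degenerate limit. It holds if, for some $b\in(0,1)$, we have $\Sigma_i\succeq bI_p$ for all $i\le bn$; see Section A.1.

A *channel* is a sequence of summaries $U_0=\xi$, $U_i=\varphi_i(U_0,\dots,U_{i-1},Z_i)$, with arbitrary measurable maps $\varphi_i$. Put $\mathcal G_i=\sigma(U_0,\dots,U_i)$. In the next two assumptions, $1\le d=d_n=o(p)$.

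**Assumption 3.3 (shared feedback).** For some channel, each $H_i$ is $\mathcal G_{i-1}$-measurable, and one of the following holds.

- (a) $U_1,\dots,U_n$ are constant.
- (b) Each of $U_1,\dots,U_n$ takes at most $e^d$ values, and $Ee^{v^TZ_1}\le e^{\kappa^2|v|^2/2}$ for all $v$.
- (c) $Z_1$ is Gaussian and $U_i=L_iZ_i$, where $L_i$ is a $\mathcal G_{i-1}$-measurable $d\times p$ matrix.

**Assumption 3.4 (individual feedback).** There are sets $\mathcal N_1,\dots,\mathcal N_p$ of at most $d$ coordinates such that $H_{il}$ is a function of $\xi$ and $\{Z_{jk}:j<i,\ k\in\mathcal N_l\}$. One of the following holds.

- (a) $Z_1$ is Gaussian, and $\max_k\sum_l|\sigma_{kl}|$ and $\|\Sigma^{-1}\|_{\rm op}$ are bounded.
- (b) The coordinates of $Z_1$ have a dependency graph of bounded degree.

Assumption 3.3(a) covers all deterministic paths. Part (c) allows the volatilities to be any bounded functions of the entire history of the index $\mathbf 1^T\varepsilon_j$. Under Assumption 3.4 the volatilities may jointly see every past shock, and part (a) includes the two AR(1) designs in the simulations of WVS. The statistician does not need to know the channel, the sets $\mathcal N_l$, or which assumption holds.

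We do not assume that the volatility converges, so limits are taken along subsequences.

**Theorem 3.1.** *Let Assumption 3.1 and either Assumption 3.3 or 3.4 hold. Every subsequence has a further subsequence along which $(G_n^\circ,C_n)\rightsquigarrow(G,C)$, where $G_n^\circ$ is viewed in $\ell^\infty[0,1]$ and $C_n$ through its values at dyadic pairs. The process $G$ has continuous paths. Conditionally on $C$, it is centred Gaussian with covariance $C$.*

The covariance may be random and driven by the same shocks as the statistic. The theorem says that it nevertheless behaves as if it had been drawn in advance. We next ask whether the wild bootstrap finds it.

Let $\mathcal M_1$ be the class of null models satisfying Assumptions 3.1 and 3.2 in which $Z_i\sim N(0,I_p)$ and $H_{il}$ is a function of $Z_{1l},\dots,Z_{i-1,l}$ only. These are panels of independent series, and they satisfy Assumption 3.4 with $d=1$. Let $\mathcal M_0\subset\mathcal M_1$ consist of the models in which $H_i$ is a deterministic multiple of $I_p$.

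**Theorem 3.2.** *Let $p=o(n^2)$.*

1. *Under $\mathcal H_0$ and Assumptions 3.1–3.3, $P(T_n>c_n^*)\to\alpha$.*
2. *For every $\eta>0$ there is a model in $\mathcal M_1$, with volatilities bounded away from zero, for which*
$$
\liminf_{n\to\infty} P(T_n>c_n^*)\ge 2\Big\{1-\Phi\Big(\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt2+\sqrt3}\Big)\Big\}-\eta .
$$

The condition $p=o(n^2)$ corresponds to Assumption 3.5 of WVS. At $\alpha=0.05$, the bound in part 2 is about $0.533-\eta$. Its constant comes from the sharp inequality $E\mathbb B_\tau^4\le(3+\sqrt6)^2E\tau^2$ for stopped Brownian motion (Davis, 1976). In the example, a series stays volatile for as long as its cumulated shock remains large.

For the jackknife calibration, no relation between $n$ and $p$ is needed. Let $\beta_n=n|\Delta|^2/\sqrt p$, with $\beta_n=0$ under $\mathcal H_0$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2, and either Assumption 3.3 or 3.4, hold.*

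1. *Under $\mathcal H_0$, $P(T_n>\hat c_n)\to\alpha$.*
2. *If $\beta_n\to\beta\in[0,\infty)$, then along the subsequences of Theorem 3.1,*
$$
(T_n,\hat c_n)\rightsquigarrow\Big(\sup_r\{G(r)+\beta\Lambda(r)\},\ q(C)\Big),\qquad \Lambda(r)=(r\wedge r_0)^2(1-r\vee r_0)^2,
$$
*where $q(C)$ is the $(1-\alpha)$-quantile of $\sup G$ given $C$. If Assumption 3.3 holds and $p=o(n^2)$, then also $\hat c_n-c_n^*\to0$ in probability.*
3. *If $\beta_n\to\infty$, then $P(T_n>\hat c_n)\to1$.*

The drift is the one found by WVS. In the setting of Theorem 3.2(1), the two tests have the same statistic and asymptotically the same critical value, so the added robustness costs nothing to first order.

The last result shows that the restrictions on feedback are not due to our choice of estimator. Call a data-dependent critical value $c_n$ *consistent on* a class $\mathcal M$ if, in every model of $\mathcal M$, it differs by $o_P(1)$ from the exact $(1-\alpha)$-quantile of $T_n$. We show in Section A.6 that $\hat c_n$ is consistent on $\mathcal M_1$, and that $c_n^*$ is consistent on $\mathcal M_0$ when $p=o(n^2)$.

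**Theorem 3.4.** *Let $\delta,\eta\in(0,1)$. In each of the following cases there is a null model with $Z_i\sim N(0,I_p)$, volatilities bounded away from zero and infinity, and*
$$
\liminf_{n\to\infty} P(T_n>c_n)\ge1-\eta .
$$

1. *If $c_n$ is consistent on $\mathcal M_0$, the model can be chosen with $H_i=h_iI_p$, where $h_i$ depends only on the signs of $Z_{jl}$, $j<i$, $l\le\delta p$.*
2. *If $c_n$ is consistent on $\mathcal M_1$, the model can be chosen so that $H_{il}$ depends only on $Z_{jl}$ and $\mathbf 1^TZ_j$, $j<i$.*

By part 1, the condition $d=o(p)$ is sharp in Assumptions 3.3(b), 3.3(c) and 3.4. By part 2, the two assumptions cannot be merged, even if each volatility sees only two numbers per period. The reason is that individual leverage makes the quadratic statistic correlated with the index. A volatility that watches the index then has information about the statistic itself.

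## 4. Conclusion

High dimension protects the wild bootstrap against arbitrarily persistent feedback through a few common signals. It gives no such protection against feedback within each series. The covariance estimator (2) handles both cases, and Theorem 3.4 shows where any consistent calibration of $T_n$ must fail.

The results are asymptotic, and we have not studied finite-sample accuracy. Theorem 3.2(2) is a lower bound on the worst-case size over $\mathcal M_1$, which we have not determined. Theorem 3.4 does not exclude conservative critical values or other statistics. It would be useful to know how much power these must give up under unrestricted feedback.

## Appendix

Throughout, Assumption 3.1 is in force, and $\lesssim$ hides constants that do not depend on $n$. We write $A_{ij}=\varepsilon_i^T\varepsilon_j$, $A=(A_{ij})_{i,j\le n}$, and $\rho$ for the bounded Lipschitz distance between laws.

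### A.1. Moment bounds

For vector or matrix martingale differences $D_i$ and $q\ge2$, Burkholder's inequality gives $\|\sum D_i\|_q^2\lesssim\sum\|D_i\|_q^2$, with a constant free of the dimension. For an $\mathcal F_{i-1}$-measurable matrix $M$, conditioning and Minkowski's inequality over the rows give
$$
\|M\varepsilon_i\|_q\le B\kappa\|M\|_q,\qquad 2\le q\le12. \tag{A.1}
$$
Applying these two facts once, and then once more, yields for deterministic coefficients
$$
\Big\|\sum_jc_j\varepsilon_j\Big\|_{12}^2\lesssim p\sum_jc_j^2,\qquad
\Big\|\sum_{j<i}c_{ij}A_{ij}\Big\|_{12}^2\lesssim p\sum_{j<i}c_{ij}^2 . \tag{A.2}
$$
In particular $\|A_{ii}\|_6\lesssim p$ and $\|A_{ij}\|_{12}\lesssim\sqrt p$ for $i\neq j$. Hence
$$
\|A\|_6\lesssim(np^2+n^2p)^{1/2}\lesssim npK^{-1/2}. \tag{A.3}
$$

We use Kolmogorov's chaining bound in the following form. If $\|Y(m)-Y(m')\|_6\le D(|m-m'|/N)^{1/2}$ on $\{0,\dots,N\}$, then for $h\le1$,
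$$
E\max_{|m-m'|\le hN}|Y(m)-Y(m')|\lesssim Dh^{1/3}. \tag{A.4}
$$
With (A.2), this shows that for an interval $I$ of $N$ integers,
$$
E\max_{I'}\Big|\sum_{j<i,\ i,j\in I'}A_{ij}\Big|\lesssim N\sqrt p, \tag{A.5}
$$
where $I'$ ranges over the initial and terminal segments of $I$.

Call deterministic weights $c_{ij}(r)$ *regular* if they depend on $r$ through $\lfloor nr\rfloor$, vanish at $r=0$, are $O(1/n)$, and satisfy $\sum_{j<i}\{c_{ij}(r)-c_{ij}(s)\}^2\lesssim|r-s|$ on $\mathcal R_n$. The weights $w_{ij}$ are regular: at most $n^2|r-s|$ pairs change block, and the other weights change by $O(|r-s|/n)$.

By (A.2) and (A.4), for regular weights the process $p^{-1/2}\sum_{j<i}c_{ij}(r)A_{ij}$ is asymptotically equicontinuous, and its supremum norm has bounded expectation. All these bounds remain true with $e_i\varepsilon_i$ in place of $\varepsilon_i$, after adding the multipliers to the filtration.

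Finally, we verify the sufficient condition for Assumption 3.2. By (A.2), and because the $A_{jj}-\operatorname{tr}\Sigma_j$ are martingale differences,
$$
\Big\||S_i(\tfrac12)|^2-\sum_{j<i}w_{ij}(\tfrac12)^2\operatorname{tr}\Sigma_j\Big\|_2\lesssim \sqrt p/n+pn^{-3/2}.
$$
Also $|w_{ij}(\frac12)|\sim1/(2n)$. If $\Sigma_i\succeq bI_p$ for $i\le bn$, it follows that $C_n(\frac12,\frac12)\ge b^4/8-o_P(1)$.

### A.2. Proof of Theorem 3.1

The plan is to find a channel that nearly determines $C_n$ but explains a negligible part of $G_n^\circ$, and then to condition on its entire output.

Consider any channel. The vector $(U_{i+1},\dots,U_n)$ is a function of $(U_0,\dots,U_i)$ and of shocks independent of $\mathcal F_i$. Moreover, $Z_i$ is independent of $\mathcal F_{i-1}$. Hence the law of $Z_i$ given $\mathcal F_{i-1}\vee\mathcal G_n$ equals its law given $\mathcal G_i$. In particular, $Z_1,\dots,Z_n$ are independent given $\mathcal G_n$. Put
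$$
\hat Z_i=E[Z_i\mid\mathcal G_i],\quad Z_i'=Z_i-\hat Z_i,\quad \Xi_i=\operatorname{Cov}(Z_i\mid\mathcal G_i),\quad \Gamma_i=E[\hat Z_i\hat Z_i^T\mid\mathcal F_{i-1}].
$$
The $\hat Z_i$ are martingale differences for $(\mathcal F_i)$, and the $Z_i'$ are martingale differences for $(\mathcal F_i\vee\mathcal G_n)$. The matrix $\Gamma_i$ is $\mathcal G_{i-1}$-measurable and satisfies $\Gamma_i\preceq\Sigma$.

**Lemma A.1.** *Under Assumption 3.3 there are $\mathcal G_i$-measurable $\lambda_i\ge1$ with $E[\lambda_i^2\mid\mathcal G_{i-1}]\lesssim d^2$ such that*
$$
|\hat Z_i|^2\lesssim\lambda_i,\qquad \operatorname{tr}(M\Xi_i)\lesssim\operatorname{tr}M+\|M\|_{\rm op}\lambda_i\quad\text{simultaneously for all }M\succeq0 .
$$
*Consequently $\operatorname{tr}\Gamma_i\lesssim d$, $\|\Xi_i\|_{\rm op}\lesssim\lambda_i$ and $\operatorname{tr}\Xi_i\lesssim p+\lambda_i$.*

*Proof.* In case (a) take $\lambda_i=1$. In case (c) we have $\Xi_i\preceq\Sigma$, and given $\mathcal G_{i-1}$ the vector $\hat Z_i$ is Gaussian with a covariance of rank at most $d$ and bounded operator norm. Take $\lambda_i=1+|\hat Z_i|^2$.

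In case (b), the law of $Z_i$ given $\mathcal G_i$ is that of $Z_1$ conditioned on an event, whose probability we denote by $\pi_i$. Since $P(\pi_i<e^{-d-x}\mid\mathcal G_{i-1})\le e^{-x}$, the variable $\lambda_i=1+\log(1/\pi_i)$ has the required second moment. By Jensen's inequality, for every function $f$,
$$
E[f(Z_i)\mid\mathcal G_i]\le\log Ee^{f(Z_1)}+\lambda_i .
$$
Taking $f(z)=v^Tz$ and optimizing over $v$ gives $|\hat Z_i|^2\le2\kappa^2\lambda_i$. Next let $\|M\|_{\rm op}\le1$ and $f(z)=z^TMz/(4\kappa^2)$. For an independent $g\sim N(0,I_p)$,
$$
Ee^{f(Z_1)}=Ee^{g^TM^{1/2}Z_1/(\sqrt2\kappa)}\le Ee^{g^TMg/4}\le e^{\operatorname{tr}M/2}.
$$
This proves the bound on $\operatorname{tr}(M\Xi_i)$. ∎

Write $f_i(r)=p^{-1/2}H_iS_i(r)$, so that $\zeta_i(r)=Z_i^Tf_i(r)$.

**Proposition A.1.** *Fix a finite set $\mathcal R\subset[0,1]$. Under Assumption 3.3 or 3.4 there is a channel such that, for $r,s\in\mathcal R$,*
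$$
\sum_iE f_i(r)^T\Gamma_if_i(r)\to0,\qquad E\big|C_n(r,s)-E[C_n(r,s)\mid\mathcal G_n]\big|\to0. \tag{A.6}
$$
*Under Assumption 3.3, also $E|C_n(r,s)-W_n(r,s)|\to0$.*

*Proof under Assumption 3.3.* Use the given channel, so that all $H_i$ are $\mathcal G_n$-measurable. Define $S_i'$ like $S_i$, with $\varepsilon_j'=H_jZ_j'$ in place of $\varepsilon_j$. Lemma A.1 and martingale orthogonality give
$$
E|\varepsilon_j-\varepsilon_j'|^2\lesssim d,\qquad E|S_i-S_i'|^2\lesssim d/n,\qquad E|S_i|^2\lesssim p/n. \tag{A.7}
$$
The matrix $M=H_i\Gamma_iH_i$ has bounded operator norm and trace $O(d)$. By conditional independence and Lemma A.1,
$$
E\,S_i'^TMS_i'=\sum_{j<i}w_{ij}^2\,E\operatorname{tr}(H_jMH_j\Xi_j)\lesssim d/n .
$$
Together with (A.7), this bounds the first sum in (A.6) by $O(d/p)$.

Next, $C_n(r,s)-W_n(r,s)=p^{-1}\sum_iY_i$, where
$$
Y_i=S_i(r)^T\Sigma_iS_i(s)-\sum_{j<i}w_{ij}(r)w_{ij}(s)\varepsilon_j^T\Sigma_i\varepsilon_j .
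$$
By (A.7), replacing each $\varepsilon_j$ by $\varepsilon_j'$ changes $Y_i$ by $O(\sqrt{pd}/n)$ in $L^1$. The result of the replacement is
$$
Y_i'=\sum_{j,k<i,\ j\ne k}w_{ij}(r)w_{ik}(s)\,\varepsilon_j'^T\Sigma_i\varepsilon_k' .
$$
Given $\mathcal G_n$, terms with different pairs $\{j,k\}$ are orthogonal. Moreover,
$$
E(\varepsilon_j'^T\Sigma_i\varepsilon_k')^2\lesssim E[\|\Xi_j\|_{\rm op}\operatorname{tr}\Xi_k]\lesssim E[\lambda_j(p+\lambda_k)]\lesssim pd .
$$
Thus $\|Y_i'\|_2\lesssim\sqrt{pd}/n$, and $E|C_n-W_n|\lesssim\sqrt{d/p}$.

Finally, group the terms of $W_n$ by $j$. Given $\mathcal G_n$, this is a sum of $n$ independent variables, each of unconditional $L^2$ norm $O(1/n)$. Therefore $\|W_n-E[W_n\mid\mathcal G_n]\|_2\lesssim n^{-1/2}$, and (A.6) follows.

*Proof under Assumption 3.4.* We construct the channel by sampling coordinates. Write
$$
C_n(r,s)=\frac1p\sum_{k,l}\sigma_{kl}Y_{kl},\qquad Y_{kl}=\sum_iH_{ik}H_{il}S_{ik}(r)S_{il}(s).
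$$
Burkholder's inequality gives $\|S_{ik}\|_4\lesssim n^{-1/2}$, so $\|Y_{kl}\|_2\lesssim1$. The variable $Y_{kl}$ depends only on $\xi$ and on the shocks in the coordinates $\{k,l\}\cup\mathcal N_k\cup\mathcal N_l$. In both cases of the assumption, $s_n=\sum_{k,l}|\sigma_{kl}|\lesssim p$.

Draw $h=\lceil\sqrt{p/d}\,\rceil$ pairs $(k,l)$ independently, with probabilities $|\sigma_{kl}|/s_n$. The average of $(s_n/p)\operatorname{sgn}(\sigma_{kl})Y_{kl}$ over the drawn pairs estimates $C_n(r,s)$ with mean squared error $O(1/h)$. Hence some deterministic choice of $h$ pairs achieves error $O(1/h)$ for all $r,s\in\mathcal R$.

Let $\mathcal N$ be the union of the coordinate sets of these pairs, so that $\#\mathcal N\le2h(d+1)=o(p)$. Take $U_i=(Z_{ik})_{k\in\mathcal N}$. The sampled average is $\mathcal G_n$-measurable, which gives the second part of (A.6).

In case (a), $\Gamma_i=\Sigma_{\cdot\mathcal N}\Sigma_{\mathcal N\mathcal N}^{-1}\Sigma_{\mathcal N\cdot}$, so $f^T\Gamma_if\lesssim\sum_{k\in\mathcal N}(\sum_l\sigma_{kl}f_l)^2$. In case (b), $\hat Z_i$ vanishes outside the set $\mathcal N^+$ formed by $\mathcal N$ and its neighbours, so $f^T\Gamma_if\le\kappa^2\sum_{l\in\mathcal N^+}f_l^2$. Since $Ef_{il}^2\lesssim1/(np)$, the first sum in (A.6) is $O(\#\mathcal N/p)$ in either case. ∎

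*Proof of Theorem 3.1.* Tightness and continuity of the limit paths follow from Section A.1 and the bound $\|C_n(r,s)\|_2\lesssim1$. To identify the limit, fix a finite dyadic set $\mathcal R$, a vector $t\in\mathbb R^{\mathcal R}$ and the channel of Proposition A.1. Put
$$
f_i=\sum_rt_rf_i(r),\qquad \zeta_i=Z_i^Tf_i,\qquad \zeta_i'=Z_i'^Tf_i .
$$
By (A.6),
$$
E\Big\{\sum_i(\zeta_i-\zeta_i')\Big\}^2=\sum_iE(\zeta_i-\zeta_i')^2\to0 .
$$
Since $\zeta_i-\zeta_i'=E[\zeta_i\mid\mathcal F_{i-1}\vee\mathcal G_n]$, we also have $\|\zeta_i'\|_4\le2\|\zeta_i\|_4\lesssim n^{-1/2}$. For each of the two arrays, the realized and predictable variations therefore differ by $o_P(1)$. Consequently
$$
\sum_iE[\zeta_i'^2\mid\mathcal F_{i-1}\vee\mathcal G_n]=\sum_i\zeta_i^2+o_P(1)=t^TC_nt+o_P(1)=v_n+o_P(1),
$$
where $v_n=E[t^TC_nt\mid\mathcal G_n]=O_P(1)$.

The martingale central limit theorem states that an array whose fourth moments sum to $o(1)$, and whose predictable variation tends in probability to a constant $v$, is asymptotically $N(0,v)$ (Hall and Heyde, 1980, Corollary 3.1). By a subsequence argument, it holds uniformly over bounded $v$. Given $\mathcal G_n$, the variable $v_n$ is a constant, so
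$$
E\big[e^{\mathrm i\sum\zeta_i'}\mid\mathcal G_n\big]-e^{-v_n/2}\to0\quad\text{in probability}.
$$
Using (A.6) again, for every bounded Lipschitz function $\psi$ of $(C_n(r,s))_{r,s\in\mathcal R}$,
$$
E\big[\psi(C_n)\{e^{\mathrm it^TG_n^\circ}-e^{-t^TC_nt/2}\}\big]\to0 .
$$
As $\mathcal R$, $t$ and $\psi$ are arbitrary, the law of $G$ given $C$ is as claimed. ∎

### A.3. Convergence of critical values

Let $\nu_J(C)$ be the law of the maximum over $\mathcal R_J$ of a centred Gaussian vector with covariance $C$. Here $J$ runs through the powers of two.

**Lemma A.2.** *In the setting of Theorem 3.1, let Assumption 3.2 hold. Let $c_n$ be the $(1-\alpha)$-quantile of a random law $\hat\nu_n$ satisfying*
$$
\lim_{J\to\infty}\limsup_{n\to\infty}E\rho(\hat\nu_n,\nu_J(C_n))=0. \tag{A.8}
$$
*Then $(G_n^\circ,c_n)\rightsquigarrow(G,q(C))$ along the subsequences of Theorem 3.1, jointly for any finite number of such critical values. Moreover, $P(\sup G_n^\circ>c_n)\to\alpha$.*

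*Proof.* Let $\nu(C)$ be the law of $\sup G$ given $C$, with distribution function $F$. The map $\nu_J$ is continuous, and $\nu_J(C)\to\nu(C)$ by continuity of the paths. Hence (A.8) gives $(G_n^\circ,\hat\nu_n)\rightsquigarrow(G,\nu(C))$, jointly for several sequences $\hat\nu_n$.

A centred Gaussian law on $C[0,1]$ is log-concave and charges every ball about the origin. So $F$ is positive and log-concave on $(0,\infty)$, and therefore continuous there. Since $C(\frac12,\frac12)>0$ almost surely, $F(0)\le\frac12$ and $F<1$ everywhere. The concave function $\log F$ thus increases to zero without reaching it, and so is strictly increasing.

It follows that $q(C)>0$ is the unique solution of $F=1-\alpha$ and is not an atom. The quantile map is continuous at $\nu(C)$, and $P(\sup G>q(C))=\alpha$. Every subsequence has a further subsequence with this limiting rejection probability, so the full sequence converges to $\alpha$. ∎

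### A.4. Proof of Theorem 3.2

**Lemma A.3.** *For regular weights, let $Y_n^*(r)=p^{-1/2}\sum_{j<i}c_{ij}(r)A_{ij}e_ie_j$. On any finite set, its law given $\mathcal F_n$ is at $\rho$-distance $o_P(1)$ from the centred normal law with covariance*
$$
p^{-1}\sum_{j<i}c_{ij}(r)c_{ij}(s)\,\varepsilon_j^T\Sigma_i\varepsilon_j .
$$
*If $c_{ij}=w_{ij}$, $p=o(n^2)$ and $\beta_n=O(1)$, then $\sup|G_n^*-Y_n^*|=o_P(1)$.*

*Proof.* The conditional covariance is $p^{-1}\sum_{j<i}c_{ij}(r)c_{ij}(s)A_{ij}^2$. It differs from the stated one by a martingale in $i$ of $L^2$ norm $O(n^{-1/2})$.

A linear combination of values of $Y_n^*$ has the form $e^TMe$, where $M$ is strictly lower triangular with entries $p^{-1/2}c_{ij}A_{ij}$ and $c_{ij}=O(1/n)$. Let $\ell_i$ be the rows of $M$. Then $\|\ell_i\ell_i^T\|_2\lesssim1/n$. The matrix $E[\ell_i\ell_i^T\mid\mathcal F_{i-1}]$ has entries $p^{-1}c_{ij}c_{ik}\varepsilon_j^T\Sigma_i\varepsilon_k$, so its operator norm is $O(|A|/(n^2p))$. Splitting $\sum_i\ell_i\ell_i^T$ into a martingale and its compensator, and using (A.3), we get
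$$
E\|M\|_{\rm op}^2=E\Big\|\sum_i\ell_i\ell_i^T\Big\|_{\rm op}\lesssim n^{-1/2}+K^{-1/2}.
$$
After diagonalization, $e^TMe$ is a weighted sum of independent centred $\chi_1^2$ variables. Its largest weight is $o_P(1)$ and its variance is $O_P(1)$. Lyapunov's theorem proves the first claim.

For the second, let $D_{ij}=(X_i-\bar X)^T(X_j-\bar X)-A_{ij}$. By (A.2), $\|\varepsilon_i^T\bar\varepsilon\|_6\lesssim p/n+\sqrt{p/n}$, and averaging gives the same bound for $|\bar\varepsilon|^2$. Hence
$$
\max_{i\ne j}\|D_{ij}\|_6\lesssim p/n+\sqrt{p/n}+|\Delta|+|\Delta|^2=o(\sqrt p).
$$
Apply the second bound of (A.2) to the scalar multipliers, conditionally on $\mathcal F_n$, and then Minkowski's inequality. The increments of $G_n^*-Y_n^*$ on $\mathcal R_n$ have $L^6$ norm $o(1)|r-s|^{1/2}$. Now use (A.4). ∎

*Proof of part 1.* Lemma A.3, equicontinuity of $Y_n^*$ and the last claim of Proposition A.1 show that the conditional law of $\sup G_n^*$ satisfies (A.8). This holds whenever $\beta_n=O(1)$. Apply Lemma A.2. ∎

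*Proof of part 2.* **Step 1: a stopping time.** Let $\mathbb B$ be a Brownian motion and $\gamma=3+\sqrt6$. Put $\tau=\inf\{s\ge1:\mathbb B_s^2\le\gamma s\}$, which is finite almost surely, and $\tau_L=\tau\wedge L$ for an integer $L>1$. The process
$$
M_s=\mathbb B_s^4-6s\mathbb B_s^2+3s^2=(\mathbb B_s^2-\gamma s)\{\mathbb B_s^2-(3-\sqrt6)s\}
$$
is a martingale. Define $v=E(\mathbb B_{\tau_L}^2-\tau_L)^2$ and $v^*=2E\tau_L^2$. The identity $EM_{\tau_L}=0$ gives $v=\frac23E\mathbb B_{\tau_L}^4$.

Let $\Omega_1=\{\mathbb B_1^2>\gamma\}$. Then $E[M_{\tau_L};\Omega_1]=E[M_1;\Omega_1]>0$, while $M_\tau=0$ on $\Omega_1$. If $E\tau^2$ were finite, the Burkholder–Davis–Gundy inequality and dominated convergence would give a contradiction. So $E\tau_L^2\to\infty$ as $L\to\infty$. On $\Omega_1$ we have $\mathbb B_{\tau_L}^2\ge\gamma\tau_L$, and otherwise $\tau_L=1$. Therefore
$$
\frac v{v^*}\ge\frac{\gamma^2}3\Big(1-\frac1{E\tau_L^2}\Big)\longrightarrow5+2\sqrt6=(\sqrt2+\sqrt3)^2. \tag{A.9}
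$$

**Step 2: the model.** Let $Z_i\sim N(0,I_p)$. Fix $t\in(0,\frac12)$, and put $n_0=\lfloor nt/L\rfloor$ and $N=Ln_0$. Define
$$
\tau_{n,l}=\min\{k\ge n_0:(Z_{1l}+\dots+Z_{kl})^2\le\gamma k\}\wedge N .
$$
Set $H_{il}=1$ for $i\le\tau_{n,l}$, and $H_{il}=t^2$ afterwards. This model belongs to $\mathcal M_1$. Let $\varepsilon^0_{il}=Z_{il}\mathbf 1\{i\le\tau_{n,l}\}$ and
$$
Q_n(u)=\frac2{n_0\sqrt p}\sum_{j<i\le uN}(\varepsilon_i^0)^T\varepsilon_j^0,\qquad 0\le u\le1 .
$$
Define $Q_n^*$ in the same way with $e_i\varepsilon_i^0$.

We have $\varepsilon=\varepsilon^0+t^2(Z-\varepsilon^0)$. By polarization, the Gram matrices of $\varepsilon$ and $\varepsilon^0$ differ by a combination of those of $\varepsilon^0$, $Z-\varepsilon^0$ and $Z$, with coefficients $O(t^2)$. By Section A.1, replacing $\varepsilon$ by $\varepsilon^0$ thus changes $T_n$ by $O(t^2)$ in $L^1$.

Make this replacement. For $m\le N$, the weight $w_{ij}(m/n)$ is $2\{1+O(t)\}/n$ on the block $i,j\le m$, and $O(t/n)$ on the other two blocks. For $m>N$, the value $G_n(m/n)$ equals $(n_0/n)Q_n(1)$ times a number in $[0,1]$. By (A.5), the original statistic therefore satisfies
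$$
\limsup_{n\to\infty} E\big|(n/n_0)T_n-\sup Q_n\big|\lesssim tL, \tag{A.10}
$$
with an absolute constant. By Lemma A.3, the same approximation links $\sup G_n^*$ and $\sup Q_n^*$, up to an additional $o_P(1)$.

**Step 3: the two limits.** The process $Q_n$ is asymptotically equicontinuous. It is a normalized sum of $p$ i.i.d. martingales with bounded fourth moments. So every subsequential limit is a continuous centred Gaussian process with independent increments.

Brownian motion almost surely crosses the stopping boundary immediately after reaching it. Donsker's theorem and uniform integrability therefore give $\operatorname{Var}Q_n(1)\to v$. By a time change and the reflection principle, $\sup Q_n\rightsquigarrow\sqrt v\,|g|$ with $g\sim N(0,1)$.

For $Q_n^*$, the covariance in Lemma A.3 is $v_n^*(u\wedge u')$, where
$$
v_n^*(u)=\frac4{n_0^2p}\sum_l\ \sum_{j<i\le\min(uN,\tau_{n,l})}Z_{jl}^2 .
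$$
This is an average of $p$ i.i.d. variables with bounded variance, and $Ev_n^*(1)\to v^*$. By the same argument, the conditional law of $\sup Q_n^*$ converges in probability to that of $\sqrt{v^*}\,|g|$.

Let $n\to\infty$ and then $t\to0$ in (A.10). The rejection probability approaches $P\{\sqrt v\,|g|>\sqrt{v^*}\,\Phi^{-1}(1-\alpha/2)\}$. By (A.9), it suffices to choose $L$ large and then $t$ small. ∎

### A.5. Proof of Theorem 3.3

Let $V_n(r,s)=\sum_i\zeta_i(r)\zeta_i(s)$. The next proposition needs no restriction on the feedback.

**Proposition A.2.** $\displaystyle\max_{r,s\in\mathcal R_K}|\hat C_n(r,s)-V_n(r,s)|=O_P\{(1+\beta_n)^2K^{-1/6}\}$.

*Proof.* **Step 1: known errors.** Define $R_i^\circ$ and $C_n^\circ$ as in (2), with $A$ in place of $\tilde A$. Expand
$$
\sum_iR_i^\circ(r)R_i^\circ(s)=\sum_i\sum_{j,k\ne i}w_{ij}(r)w_{ik}(s)A_{ij}A_{ik}.
$$
The terms with $j,k<i$ sum to $pV_n(r,s)$. The terms with $j=k>i$ cancel the second sum in (2). In every remaining term the three indices are distinct, and $j$ or $k$ is the largest.

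By symmetry it suffices to treat the terms with $k$ largest. They sum to $n^{-2}\sum_k\varepsilon_k^Tv_k$, where
$$
v_k=\sum_{i,j<k,\ i\ne j}c_{ij}\,\varepsilon_i\varepsilon_i^T\varepsilon_j
$$
is $\mathcal F_{k-1}$-measurable. The coefficients depend on $k$ and satisfy $|c_{ij}|\le4$.

The part of $v_k$ with $i<j$ is the martingale $\sum_jM_j\varepsilon_j$, where $M_j=\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_i^T$. Since $|M_j|^2=\sum_{i,i'<j}c_{ij}c_{i'j}A_{ii'}^2\le16|A|^2$, its $L^6$ norm is $O(n^{3/2}pK^{-1/2})$ by (A.1) and (A.3).

The part with $j<i$ is $\sum_i\varepsilon_i\varepsilon_i^Tu_i$, where $u_i=\sum_{j<i}c_{ij}\varepsilon_j$ and $\|u_i\|_{12}\lesssim\sqrt{np}$. Its compensator $\sum_i\Sigma_iu_i$ has $L^6$ norm $O(n^{3/2}\sqrt p)$. By Hölder's inequality and (A.1), $\|\varepsilon_i\varepsilon_i^Tu_i\|_6\lesssim p\sqrt n$. So its martingale part has $L^6$ norm $O(np)$.

Altogether $\|v_k\|_6\lesssim n^{3/2}pK^{-1/2}$. Burkholder's inequality in $k$ now gives $\|C_n^\circ(r,s)-V_n(r,s)\|_6\lesssim K^{-1/2}$. The maximum over the $(K+1)^2$ pairs is therefore $O_P(K^{-1/6})$.

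**Step 2: centring and signal.** Define the vector
$$
x(r)=p^{-1/2}\big((R_i(r))_i,\ (w_{ij}(r)\tilde A_{ij})_{j<i}\big),
$$
and define $x^\circ(r)$ likewise from $A$. By (A.2), $\|x^\circ(r)\|_{12}\lesssim1$, so $\max_{\mathcal R_K}|x^\circ|=O_P(K^{1/12})$. Since (2) is a difference of two inner products, it suffices to prove
$$
\max_{\mathcal R_K}|x-x^\circ|=O_P\{(1+\beta_n)K^{-1/4}\}. \tag{A.11}
$$

By translation invariance take $\mu=0$. Then $X_i^TX_j=A_{ij}+D_{ij}$, where $|D_{ij}|\le b_i+b_j$ and $b_i=|\Delta^T\varepsilon_i|+|\Delta|^2$. U-centring is linear, so
$$
\tilde A_{ij}=A_{ij}-a_i-a_j+\tilde D_{ij}.
$$
Here $a_i$ is $\tilde a_i$ computed from the errors, and $|\tilde D_{ij}|\lesssim b_i+b_j+\bar b$ with $\bar b=n^{-1}\sum_ib_i$.

By (A.2), $\|a_i\|_{12}\lesssim\sqrt{p/n}$. Because the row sums of $w$ vanish, the $a$-terms contribute $-\sum_{j\ne i}w_{ij}a_j$ to $R_i$. This is a linear form in the $A_{kl}$, $l<k$, with coefficients $O(n^{-2})$, so its $L^{12}$ norm is $O(\sqrt p/n)$. The $a$-terms thus contribute $O(n^{-1/2})$ to $x(r)$ in $L^{12}$. Their contribution is $O_P(K^{-5/12})$ uniformly over $\mathcal R_K$.

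The contribution of $\tilde D$ is bounded, for all $r$ at once, by a multiple of
$$
\Big(p^{-1}\sum_ib_i^2\Big)^{1/2}=O_P\big\{\sqrt{n/p}\,(|\Delta|+|\Delta|^2)\big\}=O_P\big(\beta_n^{1/2}p^{-1/4}+\beta_nn^{-1/2}\big).
$$
This proves (A.11). ∎

*Proof of Theorem 3.3.* The matrix $V_n$ is positive semidefinite. By the definition of the projection, Proposition A.2 therefore also holds for $\tilde C_n$.

We use Theorem 1 of Chernozhukov, Chetverikov and Kato (2015). If the covariances of two centred Gaussian vectors $Y,Y'\in\mathbb R^{K+1}$ differ entrywise by at most $\epsilon$, then for every twice continuously differentiable $\psi$,
$$
|E\psi(\max Y)-E\psi(\max Y')|\lesssim\|\psi''\|_\infty\,\epsilon+\|\psi'\|_\infty\sqrt{\epsilon\log(K+1)}. \tag{A.12}
$$

Given $\mathcal F_n$, the process $G_n^\dagger(r)=\sum_ie_i\zeta_i(r)$ is Gaussian with covariance $V_n$. By Burkholder's inequality, (A.2) and (A.4), it is asymptotically equicontinuous and $\sup|G_n^\dagger|=O_P(1)$. Also $\|V_n(r,s)-C_n(r,s)\|_2\lesssim n^{-1/2}$. So the conditional law of $\max_{\mathcal R_K}G_n^\dagger$ satisfies (A.8).

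If $\beta_n=O(1)$, then (A.12) and smoothing of Lipschitz functions show that the law defining $\hat c_n$ also satisfies (A.8). Lemma A.2 gives part 1 and the convergence $(G_n^\circ,\hat c_n)\rightsquigarrow(G,q(C))$. Under Assumption 3.3 and $p=o(n^2)$, the lemma applies jointly to $\hat c_n$ and $c_n^*$. Hence $\hat c_n-c_n^*\to0$ in probability.

If $\beta_n\to\infty$, apply (A.12) after dividing both vectors by $\beta_n$. This gives $\hat c_n=o_P(\beta_n)$.

It remains to expand the statistic under $\mathcal H_1$. Let $m_1\le m_2$ be $\lfloor nr\rfloor$ and $\lfloor nr_0\rfloor$ in increasing order. The deterministic part of $G_n(r)$ is
$$
\beta_n\,n^{-4}m_1(m_1-1)(n-m_2)(n-m_2-1)=\beta_n\{\Lambda(r)+o(1)\},
$$
uniformly in $r$. The cross term is $p^{-1/2}\sum_i\theta_i(r)\Delta^T\varepsilon_i$. Its coefficients satisfy $|\theta_i(r)|\le2$ and are constant in $i$ on each of the three intervals cut out by $m_1$ and $m_2$. By Doob's inequality, the cross term is $O_P(\beta_n^{1/2}p^{-1/4})$ uniformly in $r$. Parts 2 and 3 follow, the latter because $\Lambda(r_0)>0$. ∎

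### A.6. Proof of Theorem 3.4

We first check the consistency claims made before the theorem. In $\mathcal M_1$, the variable $C_n(r,s)$ is an average of $p$ independent terms with bounded variance. Every limit $C$ is therefore deterministic. Along the corresponding subsequence, the exact quantile of $T_n$ converges to $q(C)$. So does any critical value covered by Lemma A.2.

The counterexamples use optional stopping. The volatility passes through stages of rapidly increasing size, and collapses as soon as one stage appears to have made a large contribution to $T_n$.

**Step 1: the stages.** Fix an integer $J$ and $\theta\in(0,1/J]$. Let $N=2\lfloor n/(4J)\rfloor$ and $I_k=\{(k-1)N+1,\dots,kN\}$ for $k\le J$. All these stages end by time $n/2$. For $i\in I_k$, we define factors $g_{il}$ and a signal $Y_k$ as follows.

For part 1, let $g_{il}=1$, $p'=\lfloor\delta p\rfloor$ and
$$
Y_k=\frac{\sqrt2}{N\sqrt{p'}}\sum_{l\le p'}\ \sum_{j<i,\ i,j\in I_k}\operatorname{sgn}(Z_{il})\operatorname{sgn}(Z_{jl}).
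$$
For part 2, let $s_{kl}$ be the sum of the $Z_{jl}$ over the first half of $I_k$. Put $g_{il}=1$ if $i$ lies in the second half and $s_{kl}<0$, and $g_{il}=\frac12$ otherwise. Let
$$
Y_k=-(Np)^{-1/2}\sum_{i\in I_k}\mathbf 1^TZ_i .
$$
In both cases put
$$
Q_k=\frac2{N\sqrt p}\sum_{l\le p}\ \sum_{j<i,\ i,j\in I_k}g_{il}g_{jl}Z_{il}Z_{jl}.
$$

The pairs $(Q_k,Y_k)$ are i.i.d. in $k$. Each is a normalized sum over independent coordinates with bounded fourth moments. By Lyapunov's theorem it converges to a centred normal pair $(Q,Y)$, whose law does not depend on $J$ or $\theta$ and has $\operatorname{Var}Y=1$. In part 1, $\operatorname{Cov}(Q,Y)=2\sqrt{2\delta}/\pi$. In part 2, the martingale property gives
$$
EQ_kY_k=-\frac2{N^{3/2}}\sum_{i\in I_k}E\Big[g_{i1}\sum_{j<i,\ j\in I_k}g_{j1}Z_{j1}\Big]
=\frac{E\max(-s_{k1},0)}{4\sqrt N}=\frac1{8\sqrt\pi}.
$$
The covariance is positive in both cases. Hence $P(Q>x\mid Y>y)\to1$ as $y\to\infty$, for every $x$.

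**Step 2: stopping at a fixed stage.** Let $P_k$ be the null model with $H_{il}=\theta^{J-k'}g_{il}$ for $i\in I_{k'}$, $k'\le k$, and $H_{il}=\theta^J$ for $i>kN$. It belongs to $\mathcal M_0$ in part 1 and to $\mathcal M_1$ in part 2. Put $a_k=\theta^{2(J-k)}$.

Under $P_k$, split $G_n/a_k$ into the contribution of the pairs inside $I_k$ and a remainder $D_k$. By (A.5), the first term has expected supremum norm $O(1/J)$. The weights of $D_k$ are the $w_{ij}(r)$ multiplied by factors in $[0,\theta]$ that do not depend on $r$. So $E\sup|D_k|\lesssim\theta$ by (A.2) and (A.4). Both constants are absolute.

By Markov's inequality, the exact $(1-\alpha)$-quantile of $T_n$ under $P_k$ is at most $x_\alpha a_k/J$, where $x_\alpha$ depends only on $\alpha$. Consistency of $c_n$ and evaluation of $G_n$ at $r=\frac12$ give, under $P_k$,
$$
\frac{Jc_n}{a_k}\le x_\alpha+o_P(1),\qquad \frac{JT_n}{a_k}\ge\{1+o(1)\}\frac{Q_k}8-J\sup|D_k|. \tag{A.13}
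$$

**Step 3: stopping on the signal.** Choose $y$ with $P\{Q>8(x_\alpha+2)\mid Y>y\}\ge1-\eta/3$. Then choose $J$ with $\Phi(y)^J\le\eta/3$. Finally choose $\theta$ so small that $\sum_kP(J\sup|D_k|>1)\le\eta/3$. This is possible because the sum is $O(J^2\theta)$.

Let $\hat k$ be the first $k$ with $Y_k>y$, or $J$ if there is none. Use the volatility of $P_{\hat k}$. It is predictable, takes values in $[\theta^J,1]$, and depends only on the variables permitted in the theorem.

Construct all models from the same shocks. On $\{\hat k=k\}$, the data coincide with those generated under $P_k$, and so do $T_n$ and $c_n$. There are only finitely many $k$. By (A.13), outside an event of probability $o(1)$, the test therefore rejects whenever
$$
Y_{\hat k}>y,\qquad Q_{\hat k}>8(x_\alpha+2),\qquad J\max_k\sup|D_k|\le1 .
$$
By independence of the stages and our three choices, the probability of this event has limit inferior at least $1-\eta$. ∎
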